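# Inf-finitely determined convex functions, Schauder bases and optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachir, Fabre and Tapia-García showed that a real-valued convex function on a Banach space with a Schauder basis is continuous exactly when it is finitely determined. We prove that their weaker, one-sided notion of inf-finite determination already forces continuity. More precisely, a biorthogonal system in a Fréchet space is a Schauder basis if and only if the inf-finitely determined real-valued convex functions are exactly the continuous ones. We also prove a converse to their optimality theorem on Banach spaces with uniformly bounded partial sum projections and the weak gliding hump property, such as $\ell^\infty$. On these spaces, a continuous real-valued convex function is inf-finitely determined if and only if vanishing partial derivatives imply minimality for each of its perturbations by a finitely determined linear form. Finally, we characterize the systems for which the coordinatewise Karush–Kuhn–Tucker rule holds for real-valued inf-finitely determined convex data.

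**Keywords:** Finitely determined function, automatic continuity, Schauder basis, gliding hump, convex optimization.

**MSC:** 46N10, 46B15, 46A45, 49J50.

**Contents**

1. Introduction
2. Inf-finitely determined convex functions
   - 2.1. Spaces with a Schauder basis
   - 2.2. Other biorthogonal systems
3. Necessary and sufficient condition for the coordinate test of optimality
4. Application to the Karush–Kuhn–Tucker rule
5. Examples

## 1. Introduction

Consider a real vector space $E$, vectors $(e_n)_{n\ge0}$ in $E$, and linear forms $(e_n^*)_{n\ge0}$ with $\langle e_n^*,e_k\rangle=\delta_{nk}$. When $E$ carries a topology, the forms of this *biorthogonal system* are assumed to be continuous. We write
$$P_nx=\sum_{j=0}^n\langle e_j^*,x\rangle e_j,\qquad Q_n=I-P_n,\qquad S=\operatorname{span}(e_n:n\ge0).$$
The system is *fundamental* if $S$ is dense, and $(e_n)$ is a *Schauder basis* if $P_nx\to x$ for every $x$. The following notions are due to Bachir, Fabre and Tapia-García [2].

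**Definition 1.** A function $f:E\to\mathbb R$ is *finitely determined with respect to* $a\in E$ if
$$\lim_n f(a+P_n(x-a))=f(x)\quad\text{for all }x\in E.$$
It is *inf-finitely determined with respect to* $a$ if
$$\inf_n f(a+P_n(x-a))\le f(x)\quad\text{for all }x\in E.$$
When no point is mentioned, the property is required for every $a\in E$.

Two results of [2] are our starting point. The first says that, on a Banach space with a Schauder basis, the finitely determined convex functions are the continuous ones. Among fundamental systems, this characterizes Schauder bases [2, Theorem 1 and Corollary 2]. The second is a coordinate test of optimality [2, Theorem 3], which refines a result of [1]. It says that a convex function is minimal at $a$ if it is inf-finitely determined with respect to $a$ and its derivatives at $a$ along all the $e_n$ vanish. We strengthen the first result and prove a converse to the second.

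(1) *Continuity follows from the inequality alone.* In a Fréchet space with a Schauder basis, every real-valued inf-finitely determined convex function is continuous. Moreover, the two classes of convex functions coincide for no other biorthogonal system in a Fréchet space (Theorem 1). For a fundamental norming system in a Banach space, the single implication "inf-finitely determined $\Rightarrow$ continuous" characterizes Schauder bases (Theorem 2).

The situation is thus different from that of finitely determined convex functions, which on a Fréchet space are continuous for every system (Lemma 4).

(2) *The inequality implies the equality.* If the system has the weak gliding hump property, every real-valued inf-finitely determined convex function is finitely determined. This covers $\ell^\infty$ and all solid sequence spaces, and it needs no topology. We also find exactly which $S$-invariant sets of points $a$ suffice (Theorem 3).

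(3) *Inf-finite determination is necessary for the coordinate test.* Let $E$ be a Banach space with $\sup_n\|P_n\|<\infty$ and the weak gliding hump property, and let $f:E\to\mathbb R$ be convex and continuous. The test is valid for $f-\psi$, for all finitely determined linear forms $\psi$, if and only if $f$ is inf-finitely determined. On an open convex domain the exact condition is an infinitesimal one (Theorem 4).

The result in (3) concerns all points of an open domain at once. It does not replace the pointwise statement of [2], which also applies to certain domains with empty interior.

The weak gliding hump property comes from summability theory; see Noll [8] and Boos and Fleming [3]. Its use to obtain uniform convergence of series in $\beta$-duals is well established (see Swartz and Stuart [13]). We claim no novelty for Lemma 2(ii), which is of that kind, or for Lemma 4, which is the usual Banach–Steinhaus argument for convex functions.

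Apart from [1, 2], the closest results we know concern the Lebesgue property of risk measures. They are due to Jouini, Schachermayer and Touzi [6], Delbaen [5] and, on general solid spaces, Owari [9]. They show that a finite monotone convex function, lower semicontinuous for the order continuous dual, is order continuous exactly when it has an order continuous subgradient at every point. Theorems 1–3 assume neither monotonicity nor semicontinuity. In Theorem 4 there is no monotonicity, and information is available only at points where the partial derivatives exist. We overcome this by averaging. We then apply Simons' inequality [12], a standard tool in that subject [4].

Section 2 contains the results on continuity and finite determination, and Section 3 treats optimality. Section 4 deals with the Karush–Kuhn–Tucker rule. The examples of Section 5 show the role of the hypotheses.

**Notation.** $E^\#$ is the space of all linear forms on $E$, with the topology of pointwise convergence. $E^\beta$ is the subspace of finitely determined forms, and $E^*$ is the topological dual. An *F-space* is a complete metrizable topological vector space, and a *Fréchet space* is a locally convex F-space.

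A *slope* of $f:E\to\mathbb R$ is a form $\varphi\in E^\#$ such that $f-\varphi$ is bounded below. By the Hahn–Banach theorem, a real-valued convex function on $E$ has a subgradient in $E^\#$ at every point, and each subgradient is a slope. If $p:E\to\mathbb R$ is sublinear, the set $K=\{\varphi\in E^\#:\varphi\le p\}$ is convex and compact, and $p=\max_{\varphi\in K}\varphi$. We write $f'(x;h)$ and $f'_+(x;h)$ for the two-sided and right directional derivatives.

## 2. Inf-finitely determined convex functions

### 2.1. Spaces with a Schauder basis

**Theorem 1.** *Let $E$ be a Fréchet space with a biorthogonal system $(e_n,e_n^*)$. The following are equivalent.*

(a) *$(e_n)$ is a Schauder basis of $E$.*

(b) *A convex function $f:E\to\mathbb R$ is inf-finitely determined if and only if it is continuous.*

(c) *A linear form on $E$ is inf-finitely determined if and only if it is continuous.*

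*The implication* (a)$\Rightarrow$(b) *holds in every F-space.*

The proof uses five lemmas, which will also serve in the later sections.

**Lemma 1.** (i) *A function $f$ is inf-finitely determined if and only if $\liminf_nf(x+Q_nh)\le f(x)$ for all $x,h\in E$. It is finitely determined if and only if $f(x+Q_nh)\to f(x)$ for all $x,h\in E$.*

(ii) *A form $\varphi\in E^\#$ is inf-finitely determined if and only if*
$$\liminf_n\varphi(P_nx)\le\varphi(x)\le\limsup_n\varphi(P_nx)\quad\text{for all }x\in E.\tag{1}$$
*Either inequality, if valid for all $x$, implies the other. Also, $\varphi\in E^\beta$ if and only if $\varphi(P_nx)\to\varphi(x)$ for all $x$.*

(iii) *Every slope of an inf-finitely determined function is inf-finitely determined.*

*Proof.* (i) With $h=a-x$ we have $a+P_n(x-a)=x+Q_nh$. To pass from the infimum to the lower limit, replace $h$ by $Q_mh$ and use $Q_nQ_m=Q_{\max(n,m)}$.

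(ii) For a linear form, the first condition in (i) reads $\liminf_n\varphi(Q_nh)\le0$. This is the right inequality in (1), and changing the sign of $x$ exchanges the two inequalities. The last assertion follows directly from (i).

(iii) If $\varphi\le f+C$, then (i) gives $t\liminf_n\varphi(Q_nh)\le f(0)+C$ for every $t>0$. Let $t\to\infty$. $\square$

In particular, an inf-finitely determined form that vanishes on $S$ is zero. We shall refer to the following two properties of a system.

**(L)** Every inf-finitely determined linear form belongs to $E^\beta$.

**(U)** For every compact convex set $K\subset E^\beta$ and every $h\in E$, we have $\sup_{\varphi\in K}|\varphi(Q_nh)|\to0$.

**Definition 2** (cf. [8, 3]). A *sequence of blocks* of $h\in E$ is a sequence $u_k=(P_{q_k}-P_{p_k})h$, $k\ge1$, with $p_1<q_1<p_2<q_2<\cdots$. The system has the *weak gliding hump property* if, for every such sequence, there are an infinite set $M$ of indices and $y\in E$ with
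$$P_ny=\sum_{k\in M}P_nu_k\quad\text{for all }n.$$
Each of these sums has only finitely many nonzero terms.

A Schauder basis of an F-space has this property. Indeed $u_k\to0$, so some subsequence of $(u_k)$ has a convergent sum $y$. The unit vectors also have the property in any sequence space that contains them and is solid, meaning that $|y|\le|h|$ and $h\in E$ imply $y\in E$. In that case $M$ can be the set of all indices.

**Lemma 2.** *Assume the weak gliding hump property.*

(i) *If $\varphi\in E^\#$ satisfies $\liminf_n\varphi(P_ny)<+\infty$ for every $y\in E$, then $(\varphi(P_nh))_n$ converges in $\mathbb R$ for every $h\in E$. In particular,* (L) *holds.*

(ii) *Property* (U) *holds.*

*Proof.* (i) Suppose that $s_n=\varphi(P_nh)$ is not a Cauchy sequence. After changing the sign of $h$ if necessary, there are $\delta>0$ and $p_1<q_1<p_2<\cdots$ with $s_{q_k}-s_{p_k}\ge\delta$. Replace each $p_k$ by an index at which $(s_n)$ attains its minimum over $[p_k,q_k]$. The resulting blocks satisfy
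$$\varphi(u_k)\ge\delta,\qquad \varphi(P_nu_k)\ge0\quad\text{for all }n.$$
For $M$ and $y$ as in Definition 2,
$$\varphi(P_ny)\ge\delta\,\#\{k\in M:q_k\le n\}\longrightarrow+\infty,$$
a contradiction. Property (L) now follows from (1).

(ii) The map $\varphi\mapsto(\varphi(e_n))_n$ is continuous and injective on $E^\beta$, so the compact set $K$ is metrizable. If the conclusion fails, there are $\delta>0$, $\varphi_k\in K$ and $p_k\to\infty$ with $|\varphi_k(Q_{p_k}h)|>3\delta$. We may assume that $\varphi_k\to\varphi\in K$.

The forms $\psi_k=\varphi_k-\varphi\in E^\beta$ tend to zero pointwise, and $|\psi_k(Q_{p_k}h)|>2\delta$ for large $k$. For these $k$, choose $q_k>p_k$ such that $u_k=(P_{q_k}-P_{p_k})h$ satisfies $|\psi_k(u_k)|>2\delta$.

For fixed $j$, both $\psi_k(u_j)$ and $\psi_j(u_k)$ tend to zero as $k\to\infty$. After an inductive extraction and relabelling, we therefore have $q_k<p_{k+1}$ and
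$$|\psi_k(u_j)|\le2^{-j}\delta\qquad(j,k\ge1,\ j\ne k).$$
Take $M$ and $y$ as in Definition 2. Since $\psi_k\in E^\beta$, we have $\psi_k(y)=\sum_{j\in M}\psi_k(u_j)$. Hence $|\psi_k(y)|\ge\delta$ for all $k\in M$, which contradicts $\psi_k(y)\to0$. $\square$

**Lemma 3.** *Assume* (U). *If every slope of a convex function $f:E\to\mathbb R$ belongs to $E^\beta$, then $f$ is finitely determined.*

*Proof.* Fix $x\in E$ and a subgradient $\varphi_0$ of $f$ at $x$. Put
$$g(u)=f(x+u)-f(x)-\varphi_0(u),\qquad p(u)=\inf_{r>0}\ r\bigl(g(u/r)+1\bigr).$$
The function $g$ is convex and nonnegative, with $g(0)=0$. Thus $p$ is sublinear and $0\le p\le g+1$.

If $\varphi\in E^\#$ and $\varphi\le p$, then $\varphi+\varphi_0$ is a slope of $f$. So is $\varphi_0$, and hence $\varphi\in E^\beta$. Applying (U) to $\{\varphi:\varphi\le p\}$ gives $p(Q_nh)\to0$ for every $h$.

Suppose that $p(u)<\delta<1$, and choose $r>0$ with $r(g(u/r)+1)<\delta$. Then $r<1$, and convexity gives $g(u)\le rg(u/r)<\delta$. It follows that $g(Q_nh)\to0$. Since also $\varphi_0(Q_nh)\to0$, we obtain $f(x+Q_nh)\to f(x)$. $\square$

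**Lemma 4.** *On an F-space with any biorthogonal system, every finitely determined convex function is continuous.*

*Proof.* Each $f\circ P_n$ is a finite convex function of finitely many continuous coordinates, so it is continuous. The closed sets $\{x:\sup_nf(P_nx)\le m\}$, $m\in\mathbb N$, cover $E$. By Baire's theorem, one of them has an interior point. Thus $f=\lim_nf\circ P_n$ is bounded above on a nonempty open set, and a real-valued convex function with this property is continuous. $\square$

The next lemma is the key to the converse implications. It turns one divergent expansion into a failure of uniqueness.

**Lemma 5.** *If* (L) *fails, there are two distinct inf-finitely determined linear forms that agree on $S$.*

*Proof.* Let $w$ be an inf-finitely determined form outside $E^\beta$.

*Case 1: $(w(P_nx))_n$ is bounded for every $x$.* For a free ultrafilter $\mathcal U$ on $\mathbb N$, put $\varphi_{\mathcal U}(x)=\lim_{\mathcal U}w(P_nx)$. This form agrees with $w$ on $S$, so it satisfies (1). Since $w$ satisfies (1) and $w\notin E^\beta$, the sequence $(w(P_nh))_n$ diverges for some $h$. Two suitable ultrafilters then give different values at $h$.

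*Case 2: $(w(P_nh))_n$ is unbounded for some $h$.* Choose numbers $\alpha_n\ge0$ with
$$\sum_n\alpha_n=1,\qquad\sum_n\alpha_n|w(P_nh)|=\infty.$$
Define
$$b_n=1+\sum_{j\ge n}\alpha_j,\qquad \sigma_n(x)=\sum_{j=0}^n\frac{w(e_j)}{b_j}\langle e_j^*,x\rangle.$$
Then $1\le b_n\le2$ and $b_n\to1$. Summation by parts gives
$$w(P_nx)=\sum_{j<n}\alpha_j\sigma_j(x)+b_n\sigma_n(x).\tag{2}$$

Consider the subspace $D=\{x:\sum_j\alpha_j|\sigma_j(x)|<\infty\}$, which contains $S$. If $h$ were in $D$, then (2) would give $|w(P_nh)|\le C+2|\sigma_n(h)|$ for some constant $C$, contrary to the choice of $(\alpha_n)$. So $D\ne E$, and the form
$$\varphi_0(x)=w(x)-\sum_j\alpha_j\sigma_j(x),\qquad x\in D,$$
has more than one linear extension to $E$. It remains to show that every extension $\varphi$ is inf-finitely determined.

For $z\in S$, letting $n\to\infty$ in (2) gives $\varphi_0(z)=\lim_n\sigma_n(z)$. Hence $\varphi(P_nx)=\sigma_n(x)$ for all $x\in E$ and all $n$. By Lemma 1(ii), we must check that $\liminf_n\sigma_n(x)\le\varphi(x)$.

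This is clear if $(\sigma_n(x))_n$ is not bounded below. Otherwise the negative terms of $\sum_j\alpha_j\sigma_j(x)$ are summable, so the series has a sum in $(-\infty,+\infty]$. By (2), and by (1) applied to $w$,
$$\sum_j\alpha_j\sigma_j(x)+\liminf_n\sigma_n(x)=\liminf_nw(P_nx)\le w(x).$$
The sum is therefore finite. Thus $x\in D$ and $\liminf_n\sigma_n(x)\le\varphi_0(x)=\varphi(x)$. $\square$

*Proof of Theorem 1.* (a)$\Rightarrow$(b). Let $E$ be an F-space with Schauder basis $(e_n)$. Continuous functions are finitely determined, since $Q_nh\to0$. Conversely, let $f$ be convex and inf-finitely determined. The system has the weak gliding hump property, so (L) and (U) hold by Lemma 2. By Lemma 1(iii) and (L), all slopes of $f$ belong to $E^\beta$. Then $f$ is finitely determined by Lemma 3, and continuous by Lemma 4.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). A continuous form vanishing on $S$ satisfies (1), so it is zero. By the Hahn–Banach theorem, $S$ is dense. Two inf-finitely determined forms that agree on $S$ are continuous, and hence equal. Lemma 5 now gives (L), so that $E^*\subset E^\beta$.

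Thus $P_nx\to x$ weakly for every $x$, and $(P_nx)_n$ is bounded. By the Banach–Steinhaus theorem, $(P_n)$ is equicontinuous. It converges pointwise to the identity on the dense subspace $S$, and therefore on $E$. $\square$

### 2.2. Other biorthogonal systems

In a Banach space, the continuity statement needs only boundedness of the projections.

**Corollary 1.** *If $E$ is a Banach space and $\sup_n\|P_n\|<\infty$, then every inf-finitely determined convex function $f:E\to\mathbb R$ is continuous.*

*Proof.* The sequence $(e_n)$ is a Schauder basis of $Z=\overline S$. A slope $\varphi$ of $f$ satisfies (1), so $\varphi|_Z$ is continuous by Theorem 1. Using (1) again,
$$|\varphi(x)|\le\sup_n|\varphi(P_nx)|\le\|\varphi|_Z\|\,\sup_n\|P_n\|\,\|x\|.$$
All subgradients of $f$ are therefore continuous, and $f$ is lower semicontinuous. A finite lower semicontinuous convex function on a Banach space is continuous. $\square$

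A system in a Banach space is *norming* if there is $R>0$ such that
$$\|x\|\le R\sup\{v(x):v\in\operatorname{span}(e_n^*:n\ge0),\ \|v\|\le1\}\quad\text{for all }x\in E.$$

**Theorem 2.** *For a fundamental biorthogonal system in a Banach space $E$, the following are equivalent.*

(a) *Every inf-finitely determined convex function $f:E\to\mathbb R$ is continuous.*

(b) *Every inf-finitely determined convex function $f:E\to\mathbb R$ is finitely determined.*

(c) *Property* (L) *holds.*

*If these conditions fail, there is a discontinuous inf-finitely determined linear form. If the system is also norming, they hold if and only if $(e_n)$ is a Schauder basis.*

*Proof.* Lemma 4 gives (b)$\Rightarrow$(a). If (L) fails, the two forms of Lemma 5 agree on a dense subspace, so one of them is discontinuous. This proves (a)$\Rightarrow$(c) and the assertion about linear forms.

For (c)$\Rightarrow$(b), Lemmas 1 and 3 reduce the problem to (U). Let $K\subset E^\beta$ be compact and convex. For fixed $x$, the continuous linear maps $\varphi\mapsto\varphi(P_nx)$ are pointwise bounded on $K$. A family of continuous linear maps that is pointwise bounded on a compact convex set is uniformly bounded on it [11, Theorem 2.9]. The uniform boundedness principle then gives $C$ with $\|\varphi\circ P_n\|\le C$ for all $\varphi\in K$ and all $n$. Hence also $\|\varphi\|\le C$. For $z\in S$ and all large $n$,
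$$\sup_{\varphi\in K}|\varphi(Q_nh)|=\sup_{\varphi\in K}|\varphi(Q_n(h-z))|\le2C\|h-z\|.$$
Since $S$ is dense, (U) follows.

A Schauder basis satisfies (a) by Theorem 1. Suppose finally that the system is norming and that $(e_n)$ is not a Schauder basis. Then $\sup_n\|P_n\|=\infty$, so $(P_nh)_n$ is unbounded for some $h$.

Put $m_0=0$. Given $m=m_{k-1}$, the norming property provides $n_k>m$ and $v\in\operatorname{span}(e_j^*:j\ge0)$ with
$$\|v\|\le1,\qquad v(P_{n_k}h-P_mh)\ge k2^k\|Q_m\|.$$
Set $w_k=2^{-k}\|Q_m\|^{-1}\,v\circ Q_m$, and choose $m_k\ge n_k$ such that $w_k\in\operatorname{span}(e_j^*:m_{k-1}<j\le m_k)$. Then $\|w_k\|\le2^{-k}$ and $w_k(P_{n_k}h)\ge k$.

The form $w=\sum_{k\ge1}w_k$ satisfies (1), because $w\circ P_{m_k}=w_1+\dots+w_k\to w$. However,
$$w(P_{n_k}h)=\sum_{j<k}w_j(h)+w_k(P_{n_k}h)\ge k-\|h\|.$$
So $w\notin E^\beta$, and (L) fails. $\square$

*Remark 1.* The trigonometric system is fundamental and norming in $C(\mathbb T)$ and in $L^1(\mathbb T)$, and it is a Schauder basis of neither. Both spaces therefore carry discontinuous linear forms satisfying (1) for the partial sums of Fourier series.

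We now drop the topology and ask at how many points $a$ the inequality of Definition 1 must be checked.

**Theorem 3.** *Let $E$ be a real vector space with a biorthogonal system having the weak gliding hump property. Then every inf-finitely determined convex function $f:E\to\mathbb R$ is finitely determined.*

*More precisely, for a nonempty set $A\subset E$ with $A+S=A$, the following are equivalent.*

(a) *Every convex function $f:E\to\mathbb R$ that is inf-finitely determined with respect to each point of $A$ is finitely determined.*

(b) *No nonzero linear form vanishing on $S$ is bounded above on $A$.*

*Proof.* The first assertion is the case $A=E$ of (b)$\Rightarrow$(a).

(b)$\Rightarrow$(a). Let $a\in A$ and $x\in E$. Applying the hypothesis at the points $a+P_m(x-a)\in A$ gives $\liminf_nf(a+P_n(x-a))\le f(x)$. If $\varphi\le f+C$ is a slope, it follows that
$$\varphi(a)+\liminf_n\varphi(P_n(x-a))\le f(x)+C\qquad(a\in A,\ x\in E).\tag{3}$$
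By Lemma 2(i), $\psi(y)=\lim_n\varphi(P_ny)$ exists for every $y$. The form $\varphi-\psi$ vanishes on $S$, and (3) with $x=0$ shows that it is at most $f(0)+C$ on $A$. Hence $\varphi=\psi$, that is, $\varphi\in E^\beta$. Lemmas 2(ii) and 3 show that $f$ is finitely determined.

(a)$\Rightarrow$(b). Suppose that a form $\theta\ne0$ vanishes on $S$ and satisfies $\theta\le C$ on $A$. Put $f=\max(\theta,C)$. For $a\in A$ we have $f(a+P_n(x-a))=C\le f(x)$. But $f(P_nx)=f(0)$ for all $x$ and $n$, while $f$ is not constant. So $f$ is not finitely determined. $\square$

## 3. Necessary and sufficient condition for the coordinate test of optimality

Let $f$ be convex and continuous on an open convex subset $X$ of a Banach space. We use the following standard facts [10]. The function $f$ is locally Lipschitz. Its subdifferential $\partial f(x)\subset E^*$ is nonempty, convex and weak\* compact, with support function $f'_+(x;\cdot)$. It is a singleton exactly when $f$ is Gâteaux differentiable at $x$.

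For $E=\ell^\infty$, the space $E^\beta$ in the next theorem is $\ell^1$.

**Theorem 4.** *Let $E$ be a Banach space with a biorthogonal system that has the weak gliding hump property and satisfies $\sup_n\|P_n\|<\infty$. Let $X\subset E$ be nonempty, open and convex, and let $f:X\to\mathbb R$ be convex and continuous. The following are equivalent.*

(a) *For every $\psi\in E^\beta$, each point $a\in X$ with $(f-\psi)'(a;e_n)=0$ for all $n$ minimizes $f-\psi$ on $X$.*

(b) *At each $a\in X$ where all the derivatives $f'(a;e_n)$ exist, $f$ is Gâteaux differentiable and*
$$Df(a)(h)=\sum_nf'(a;e_n)\langle e_n^*,h\rangle\quad\text{for all }h\in E.$$

(c) *$\partial f(x)\subset E^\beta$ for every $x\in X$.*

(d) *$\liminf_nf'_+(x;Q_nh)\le0$ for all $x\in X$ and $h\in E$.*

*If $X=E$, these conditions are also equivalent to:*

(e) *$f$ is inf-finitely determined.*

We need the following result.

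**Lemma 6** (Simons [12]). *Let $(g_k)$ be a uniformly bounded sequence of real functions on a nonempty set $T$. Suppose that $\sum_k\lambda_kg_k$ attains its supremum on $T$ whenever $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Then*
$$\inf_{g\in\operatorname{conv}\{g_k\}}\ \sup_Tg\ \le\ \sup_{y\in T}\ \limsup_kg_k(y).$$

*Proof of Theorem 4.* By the Banach–Steinhaus theorem, $E^\beta\subset E^*$. Since the $Q_n$ are uniformly bounded, $E^\beta$ is norm closed in $E^*$.

(c)$\Leftrightarrow$(d). If (c) holds, apply (U) to $K=\partial f(x)$. If (d) holds, every $\varphi\in\partial f(x)$ satisfies $\liminf_n\varphi(Q_nh)\le0$ for all $h$, and so lies in $E^\beta$ by (L).

(c)$\Rightarrow$(b). Each $\varphi\in\partial f(a)$ satisfies $\varphi(e_n)=f'(a;e_n)$. Since $\varphi\in E^\beta$, it is given by the series in (b). Thus $\partial f(a)$ is a singleton.

(b)$\Rightarrow$(a). For $a$ and $\psi$ as in (a), the formula in (b) gives $Df(a)=\psi$.

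(a)$\Rightarrow$(c). We proceed in three steps.

*Step 1: points with partial derivatives.* Let $G$ be the set of $a\in X$ at which all $f'(a;e_n)$ exist. It is a Borel set, since the functions $f'_+(\cdot\,;\pm e_n)$ are upper semicontinuous.

Let $a\in G$ and $\varphi\in\partial f(a)$. For every $v\in E$, the sequence $(\varphi(P_nv))_n$ is bounded. By Lemma 2(i), the formula
$$\psi_a(v)=\lim_n\varphi(P_nv)=\sum_nf'(a;e_n)\langle e_n^*,v\rangle$$
defines an element of $E^\beta$. All partial derivatives of $f-\psi_a$ vanish at $a$, so (a) gives
$$\psi_a\in\partial f(a)\cap E^\beta\qquad(a\in G).\tag{4}$$
The series also shows that $a\mapsto\psi_a(v)$ is a Borel function on $G$.

*Step 2: averaging.* Suppose that $\varphi\in\partial f(x_0)\setminus E^\beta$ for some $x_0\in X$. Choose $r,\Lambda>0$ such that the closed ball $\overline B(x_0,3r)$ lies in $X$ and $f$ is $\Lambda$-Lipschitz on it. There is $h$ with $\varphi(Q_nh)\not\to0$. After multiplying $h$ by a suitable nonzero scalar, we find $\delta>0$ and $n_1<n_2<\cdots$ such that $u_k=Q_{n_k}h$ satisfies
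$$\|u_k\|\le r,\qquad\varphi(u_k)\ge3\delta.$$

Choose $\rho_n>0$ with $\sum_n\rho_n\|e_n\|\le\min(r,\delta/\Lambda)$. For $t\in[0,1]^{\mathbb N}$ put $z(t)=\sum_n\rho_nt_ne_n$, and give the cube the product of Lebesgue measures. Let $T=\overline B(x_0,r)$.

A convex function of one variable is differentiable outside a countable set. By Fubini's theorem, for *every* $y\in T$ we therefore have $y+z(t)\in G$ for almost every $t$. For these $t$, (4) gives $\|\psi_{y+z(t)}\|\le\Lambda$. We may thus define, for $y\in T$ and $v\in E$,
$$F(y)=\int f(y+z(t))\,dt,\qquad\Psi_y(v)=\int\psi_{y+z(t)}(v)\,dt.$$
Then $|F-f|\le\delta$ on $T$, and $\Psi_y\in E^*$ has norm at most $\Lambda$. Integrating the subgradient inequality given by (4) yields
$$F(y)+\Psi_y(y'-y)\le F(y')\qquad(y,y'\in T).\tag{5}$$
Since $\psi_a(u_k)\to0$ for each $a\in G$, dominated convergence gives
$$\Psi_y(u_k)\to0\qquad(y\in T).\tag{6}$$

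*Step 3: Simons' inequality.* The functions
$$g_k(y)=F(y)+\Psi_y(x_0+u_k-y)$$
are uniformly bounded on $T$. Let $\lambda_k\ge0$ with $\sum_k\lambda_k=1$, and put $u=\sum_k\lambda_ku_k$. Then $x_0+u\in T$ and
$$\sum_k\lambda_kg_k(y)=F(y)+\Psi_y(x_0+u-y).$$
By (5), this function attains its maximum $F(x_0+u)$ at $y=x_0+u$. By (5) and (6), $\limsup_kg_k(y)\le F(x_0)$ for every $y\in T$. Lemma 6 gives
$$\inf_{u\in\operatorname{conv}\{u_k\}}F(x_0+u)\le F(x_0)\le f(x_0)+\delta.$$
On the other hand, every $u\in\operatorname{conv}\{u_k\}$ satisfies
$$F(x_0+u)\ge f(x_0+u)-\delta\ge f(x_0)+\varphi(u)-\delta\ge f(x_0)+2\delta.$$
This contradiction proves (c).

Now let $X=E$. The implication (e)$\Rightarrow$(c) follows from Lemma 1(iii) and (L).

Conversely, assume (c) and let $\varphi$ be a slope of $f$. It is bounded above near $0$, hence continuous. Since $f-\varphi$ is bounded below, the Brøndsted–Rockafellar theorem [10, Chapter 3] shows that $f-\varphi$ has subgradients of arbitrarily small norm. So $\varphi$ is a norm limit of subgradients of $f$, and it lies in the closed subspace $E^\beta$. By Lemmas 2(ii) and 3, $f$ is finitely determined. $\square$

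*Remark 2.* Suppose that a continuous convex function $f:\ell^\infty\to\mathbb R$ is not finitely determined. By Theorems 3 and 4, there are $\psi\in\ell^1$ and a point that does not minimize $f-\psi$, although all partial derivatives of $f-\psi$ exist and vanish there. The failure observed in [2] for $f(x)=\limsup_n|x_n|$ thus occurs, after a linear perturbation, for every such function.

## 4. Application to the Karush–Kuhn–Tucker rule

Let $f,g_1,\dots,g_m:E\to\mathbb R$ be convex, and consider the problem
$$(\mathcal P)\qquad\text{minimize }f(x)\quad\text{subject to }g_i(x)\le0,\ \ 1\le i\le m.$$
Slater's condition means that all $g_i$ are negative at some common point. Let $x_0$ be a feasible point at which $f$ and the $g_i$ have derivatives along every $e_n$. We call $x_0$ a *coordinate KKT point* if there are $\lambda_i\ge0$ with
$$\lambda_ig_i(x_0)=0\quad(1\le i\le m),\qquad f'(x_0;e_n)+\sum_{i=1}^m\lambda_ig_i'(x_0;e_n)=0\quad(n\ge0).$$

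The multiplier rule of [2, Corollary 5] assumes finitely determined data, which may take the value $+\infty$. For real-valued data, we can say exactly when inf-finite determination is enough.

**Theorem 5.** *For a real vector space $E$ with a biorthogonal system, the following are equivalent.*

(a) *Property* (L) *holds.*

(b) *For every problem $(\mathcal P)$ with real-valued inf-finitely determined convex data satisfying Slater's condition, a feasible point at which the data have derivatives along every $e_n$ is optimal if and only if it is a coordinate KKT point.*

*In particular,* (b) *holds under the weak gliding hump property. For a fundamental norming system in a Banach space,* (b) *holds if and only if $(e_n)$ is a Schauder basis.*

*Proof.* (a)$\Rightarrow$(b). Suppose that $x_0$ is optimal. Under Slater's condition, the convex Lagrange multiplier theorem [7, Section 8.3] gives $\lambda_i\ge0$ with $\lambda_ig_i(x_0)=0$ such that $x_0$ minimizes $f+\sum_i\lambda_ig_i$ on $E$. Differentiating along each $e_n$ shows that $x_0$ is a coordinate KKT point.

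Conversely, let $x_0$ be a coordinate KKT point. Choose subgradients $\varphi_0,\varphi_1,\dots,\varphi_m$ of $f,g_1,\dots,g_m$ at $x_0$. They lie in $E^\beta$ by Lemma 1(iii) and (L). The form $\varphi_0+\sum_{i\ge1}\lambda_i\varphi_i\in E^\beta$ vanishes at every $e_n$, so it is zero. Hence $x_0$ minimizes $f+\sum_i\lambda_ig_i$, and every feasible $x$ satisfies
$$f(x)\ge f(x)+\sum_i\lambda_ig_i(x)\ge f(x_0).$$

(b)$\Rightarrow$(a). If (L) fails, take distinct forms $\varphi_1,\varphi_2$ as in Lemma 5. Their common restriction to $S$ is nonzero, since otherwise both would vanish by (1). They are therefore linearly independent.

Put $f=\varphi_1$ and $g_1=-\varphi_2$. Both satisfy (1), Slater's condition holds, and $0$ is a coordinate KKT point with $\lambda_1=1$. By linear independence, some $x$ satisfies $\varphi_2(x)=0$ and $\varphi_1(x)<0$. So $0$ is not optimal.

The last two assertions follow from Lemma 2(i) and Theorem 2. $\square$

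## 5. Examples

In all the examples, the system consists of the unit vectors and the coordinate forms.

*Example 1.* In Theorem 3, the weak gliding hump property cannot be replaced by boundedness of the projections. On the space $c$ of convergent sequences, where $\|P_n\|=1$, the seminorm
$$p(x)=\sup_k|x_{2k+1}-x_{2k}|$$
is inf-finitely determined but not finitely determined.

*Proof.* For $h\in c$ we have $p(Q_{2k+1}h)\to0$, so $p(x+Q_{2k+1}h)\to p(x)$. For $h=(1,1,\dots)$, we have $p(Q_{2k}h)=1$ for every $k$, whereas $p(0)=0$. $\square$

*Example 2.* The norming assumption in Theorem 2 cannot be removed, even if the $e_n^*$ separate points. Partition $\mathbb N$ into infinite sets $A_1,A_2,\dots$, and let
$$E=\Bigl\{x\in\ell^1:\ \|x\|:=\|x\|_1+\sum_{k\ge1}k\Bigl|\sum_{n\in A_k}x_n\Bigr|<\infty\Bigr\}.$$
The system is fundamental and is not a Schauder basis, but every inf-finitely determined convex function on $E$ is continuous.

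*Proof.* The space $E$ is the $\ell^1$-sum of equivalent renormings of the spaces $\ell^1(A_k)$. It is therefore a Banach space in which $S$ is dense. For $i<j$ in $A_k$, we have $\|e_i-e_j\|=2$ and $\|P_i(e_i-e_j)\|=k+1$. So $(e_n)$ is not a Schauder basis.

By Theorem 2, it remains to prove (L). Let $\varphi$ satisfy (1), and put $c_n=\varphi(e_n)$. It suffices to show that $(c_n)$ is bounded, because $\sum_nc_nx_n$ then converges for every $x\in E$.

Each $\gamma_k=\sup_{n\in A_k}|c_n|$ is finite. Otherwise some $x\in\ell^1(A_k)\subset E$ would satisfy $\varphi(P_nx)\to+\infty$, contrary to (1).

Suppose that $(\gamma_k)$ is unbounded. Choose distinct $k_r$ and increasing indices $i_r\in A_{k_r}$, $r\ge1$, with
$$|c_{i_r}|\ge\gamma_{k_r}-1\ge r2^r.$$
Then choose $j_r\in A_{k_r}$ with $j_r>i_{r+1}$. The series
$$x=\sum_{r\ge1}\frac r{c_{i_r}}(e_{i_r}-e_{j_r})$$
converges absolutely in $E$. The contribution of its $r$-th term to $\varphi(P_nx)$ is $0$ for $n<i_r$, and $r$ for $i_r\le n<j_r$. For $n\ge j_r$ it is
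$$r\Bigl(1-\frac{c_{j_r}}{c_{i_r}}\Bigr)\ge-\frac r{|c_{i_r}|}\ge-2^{-r}.$$
Hence $\varphi(P_nx)\ge r-1$ for $i_r\le n<i_{r+1}$, which contradicts (1). $\square$

*Example 3.* On a proper open subset, the conditions of Theorem 4 do not imply inf-finite determination. Let
$$X=\{x\in\ell^\infty:\limsup_n|x_{n+1}-x_n|<1\},\qquad f(x)=\sup_n\bigl(|x_{n+1}-x_n|-1\bigr)^+.$$
Then $f$ satisfies (a)–(d) on $X$, but it is not inf-finitely determined on $X$ with respect to its minimizer $0$.

*Proof.* The set $X$ is open and convex, and $X+S=X$. Near each point of $X$, the continuous convex function $f$ depends on only finitely many coordinates, so (d) holds. For $x=(2,2,\dots)\in X$, we have $f(x)=0$ and $f(P_nx)=1$ for every $n$. $\square$

*Example 4.* Continuity is needed for (a)$\Rightarrow$(e) in Theorem 4. Let $\pi$ be a linear projection of $\ell^\infty$ onto $S$. The convex function $f(x)=\|\pi x\|_1$ satisfies (a) but not (e).

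*Proof.* For every $a$, some coordinate $n$ of $\pi a$ is zero, and then $f(a+te_n)=f(a)+|t|$. No point has all its partial derivatives, so (a) holds vacuously. Since $f$ is unbounded on every neighbourhood of $0$, Corollary 1 shows that it is not inf-finitely determined. $\square$
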